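# On the I/O Complexity of Interval DP Algorithms: A Short Proof of the Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A short, self-contained proof is given of De Stefani and Gupta's Input/Output (I/O) lower bounds, in the red-blue pebble game, for the standard cubic dynamic programs over intervals. With input size $n$, cache size $M$ and block size $B$, these algorithms need $\Omega\big(\frac{n^3}{\sqrt M B}\big)$ I/O operations if no value is recomputed and $M\le cn^2$, for a small constant $c>0$. With recomputation, the same holds if $M\le(\frac12-\varepsilon)n$, for fixed $\varepsilon>0$. The proof bounds, from above and from below, the number of times that a subproblem enters the cache. It uses no dominator sets, and it improves the explicit form of both original bounds. The method also gives the lower bound for the Cocke-Younger-Kasami algorithm, with one word per variable and substring and with each rule aggregated separately.

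## 1 Introduction

An algorithm that drops a value from its cache can later fetch it from slow memory or compute it again. The second option makes lower bounds on data movement harder to prove, because a value may reappear in the cache without having been moved.

De Stefani and Gupta [5] studied this issue for Dynamic Programming (DP) over intervals, which covers the classic algorithms for matrix chain multiplication, polygon triangulation and optimal binary search trees. They showed that recomputation gives no asymptotic saving when the cache is a small fraction of the input size. Here we derive their theorem from a direct accounting statement: *on average, bringing a long subproblem into the cache costs at least one word of I/O, whether it is read or recomputed.*

**Previous and related work:** The red-blue pebble game, dominator sets, and the division of a schedule into segments are due to Hong and Kung [6]. Irony, Toledo and Tiskin [7] bound the work in a segment by the Loomis–Whitney inequality, and Blelloch and Gu [3] apply this approach to DP recurrences. Pagh and Silvestri [8, Theorem 3] give the corresponding argument for triangle enumeration. Our Lemma 3 follows their argument, with the segment length $2M$ used by Smith et al. [10].

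Ballard et al. [2] classify the periods that an operand spends in the cache. They identify as the obstacle the operands that are created and discarded without I/O, and they handle a limited number of these by imposing extra I/O. Our "free stays" are a version of that notion, and the proof of Theorem 4 is in substance their device.

From [5] we take the model, the removal of useless steps, the restriction to long subproblems, and the observation that a subproblem depends on the input in its own column. The step that we believe to be new is the charging argument of Lemma 5.

**Summary of results:** Each bound in the table has the form $\max\{X,n\}/B$, and the table lists $X$. Since $3\sqrt6<7.35$ and $12\sqrt2<17$, each of our bounds implies the corresponding bound of [5]. We do not need $n$ or $M$ to be a power of two.

| Setting | [5, Theorems 3, 6, 12] | Theorems 4, 6, 8 below |
|---|---|---|
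| No recomputation | $\frac{n^3-n}{16\sqrt M}-\frac{n(n+1)}2-3M$ | $\frac{n^3-n}{3\sqrt{6M}}-\frac{n(n-1)}2-2M$ |
| Recomputation allowed | $\frac{(n-6M-1)^3}{18\sqrt M}-2M$ | $\frac{(n-4M-1)^3}{3\sqrt{6M}}-2M$ |
| CYK, recomputation allowed | $\frac{(n-6M-1)^3\Gamma}{18\sqrt M}-2M\Gamma$ | $\frac{(n-4M-1)^3\Gamma}{12\sqrt{2M}}-2M$ |

The last row concerns the Cocke-Younger-Kasami (CYK) algorithm, with one word per variable and substring and one aggregation tree per rule and substring. There $\Gamma\ge1$ is the number of distinct right-hand sides of binary rules.

In [5] the first two rows have separate segment analyses, with two and three cases respectively. These rest on a cover of the DP table, an extremal inequality for sums of squares and, for recomputation, a bound on dominator sets obtained from disjoint paths. Here one triangle count serves both rows. It has no cases, because it never asks how a value reached the cache. Recomputation is then handled by one double count that does not involve segments.

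## 2 Preliminaries

We index a subproblem by its two endpoints $0\le i<j\le n$ and call $j-i$ its *length*. Our $S(i,j)$ is thus the $S(i+1,j)$ of [5]. The $n\ge2$ values $S(i,i+1)$ are given, and the algorithm obtains $S(0,n)$ from the recurrence

$$S(i,j)=\mathop{\mathrm{AGGREGATE}}_{i<k<j}\ \mathrm{COMBINE}\big(S(i,k),S(k,j)\big),$$

where AGGREGATE is associative and commutative.

**Computational Directed Acyclic Graphs:** A CDAG has a vertex for each value and an edge from each operand to its result. Its sources are the *inputs* and its sinks are the *outputs*.

**I/O model:** The cache holds at most $M$ vertices and is initially empty. The inputs start in slow memory, and the outputs must end there. A *schedule* is a sequence of steps of four kinds:

- *read* a vertex from slow memory into the cache;
- *write* a copy of a cached vertex to slow memory;
- *compute* a non-input vertex whose predecessors are all cached, adding it to the cache;
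- *evict* a vertex from the cache.

Every vertex leads to an output, so every non-input vertex is computed at least once. A schedule has *no recomputation* if each is computed exactly once. "In the cache at step $t$" refers to the contents just after that step.

Reads and writes are the I/O operations. With block size $B$, one operation may move up to $B$ words [1]. It can be replaced by at most $B$ single-word operations, so all proofs take $B=1$, and the resulting bounds are divided by $B$. We write $Q$ for the number of I/O operations of the schedule at hand.

A schedule is *minimal* if no nonempty set of its steps can be deleted so as to leave a valid schedule. Deleting steps adds neither I/O nor recomputation, so it suffices to prove the bounds for minimal schedules.

## 3 CDAG construction

A CDAG in the family $\mathcal G(n)$ of [5] contains disjoint trees $T_{ij}$, one for each subproblem. The tree $T_{ij}$ has the endpoints and length of $S(i,j)$, and it is directed towards its root $v_{ij}$.

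If $j=i+1$, the tree is a single input vertex. Otherwise it is a binary tree of arbitrary shape with one leaf $\ell_{ikj}$ for each $i<k<j$. The predecessors of this leaf are $v_{ik}$ and $v_{kj}$. There are no other edges between trees. Every input must be read, so $Q\ge n$.

**Analysis of CDAG properties:** Regard $T_{ij}$ as the edge $\{i,j\}$ of the complete graph on $\{0,\dots,n\}$. The leaf $\ell_{ikj}$ and its two operands then lie on the three sides of the triangle $\{i,k,j\}$, and different leaves give different triangles. We use the following classical bound (see, e.g., [9]).

**Lemma 1.** *A graph with $m$ edges has at most $\frac{\sqrt2}{3}m^{3/2}$ triangles.*

*Proof.* Let vertex $k$ have degree $d_k$. A triangle through $k$ is determined by its two edges at $k$, and also by its opposite edge. So there are at most $\min\{d_k^2/2,\,m\}\le d_k\sqrt{m/2}$ such triangles. Summing over $k$ counts every triangle three times and gives at most $2m\sqrt{m/2}$. ∎

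## 4 I/O analysis for the CDAGs in $\mathcal G(n)$

Fix a CDAG in $\mathcal G(n)$ and a minimal schedule for it. A *stay* of a tree $T$ is a maximal interval of steps throughout which the cache holds at least one vertex of $T$. Since the trees are disjoint,

$$\text{at most } M \text{ stays are in progress at any step.}\tag{1}$$

A stay of $T$ is *paid* if one of its steps reads or writes a vertex of $T$, and *free* otherwise. Each I/O operation pays for just one stay, which is a stay of the tree whose vertex it moves.

**Lemma 2.** *During a free stay of $T$, every vertex of $T$ is computed.*

*Proof.* No vertex of $T$ is cached just before the stay or read during it. Hence every vertex of $T$ that is cached during the stay is computed during the stay. If the root is among these vertices, then so are its children, and so on down to the leaves.

If the root is not among them, their successors all lie in $T$, and none of them is written during the stay or remains cached after it. Deleting these computations and the matching evictions leaves a valid schedule, contrary to minimality. ∎

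Let $\sigma_x$ be the total number of stays of trees of length greater than $x$.

**Lemma 3.** *Let $x\ge0$ be an integer with $\nu=n-2x\ge1$. Then*
$$\sigma_x\ge\frac{\nu^3-\nu}{3\sqrt{6M}}-2M.$$

*Proof.* Consider only trees of length greater than $x$, and only the leaves $\ell_{ikj}$ with $k-i>x$ and $j-k>x$. The map $(i,k,j)\mapsto(i,k-x,j-2x)$ matches these leaves with the increasing triples in $\{0,\dots,\nu\}$. So there are $(\nu^3-\nu)/6$ of them.

Number the $\sigma_x$ stays in order of their first steps. Begin a new segment of the schedule at the first step of stays $1,\ 2M+1,\ 4M+1,\dots$. By (1), at most $M$ stays are in progress at the first step of a segment, and fewer than $2M$ begin later in it. Hence at most $3M$ trees meet the cache during a segment.

Each leaf computed in the segment is a triangle formed by three of these trees. By Lemma 1 there are at most $\sqrt6\,M^{3/2}$ such triangles. Every leaf under consideration is computed in some segment, so
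$$\frac{\nu^3-\nu}{6}\le\Big(\frac{\sigma_x}{2M}+1\Big)\sqrt6\,M^{3/2}.$$
This rearranges to the claim. ∎

It remains to bound the number of stays in terms of $Q$.

### 4.1 I/O lower bound without recomputation

**Theorem 4.** *For every CDAG in $\mathcal G(n)$, a schedule with no recomputation, cache size $M$ and block size $B$ performs at least*
$$\max\Big\{\frac{n^3-n}{3\sqrt{6M}}-\frac{n(n-1)}2-2M,\ n\Big\}\frac1B$$
*I/O operations.*

*Proof.* At most $Q$ stays are paid. By Lemma 2, each free stay computes the root of its tree. There are $\binom n2$ non-input roots, each computed once, so $\sigma_0\le Q+\binom n2$. Apply Lemma 3 with $x=0$, and recall that $Q\ge n$. ∎

The bound is $\Omega\big(\frac{n^3}{\sqrt MB}\big)$ for $M\le cn^2$, where $c>0$ is a small enough constant.

### 4.2 I/O lower bound with recomputation

A tree may now have many free stays. We charge the free stays of long trees to the reads of short trees.

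**Lemma 5.** $\sigma_{2M}\le Q$.

*Proof.* Call a tree, and each of its vertices, *long* if its length exceeds $2M$, and *short* otherwise. Write $Q=Q_{\rm long}+Q_{\rm short}$ according to the vertex moved. The long trees have at most $Q_{\rm long}$ paid stays. We show that the number $F$ of their free stays is at most $Q_{\rm short}$.

Let the *column* $C_k$ be the union of the short trees with right endpoint $k$. Every non-input vertex of $C_k$ has a predecessor in $C_k$: either a child in its own tree or, for a leaf $\ell_{hpk}$, the root $v_{pk}$. So a column that is absent from the cache can enter it only through a read.

Take a free stay of a long tree $T_{ij}$. By Lemma 2 it computes all leaves of $T_{ij}$. Hence each operand $v_{ik}\in C_k$ with $i<k\le i+2M$ is cached at some step of the stay. At most $M$ of these $2M$ disjoint columns meet the cache at the first step of the stay. Therefore the stay contains at least $M$ reads of short vertices.

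By (1), any one read falls within at most $M$ stays. Thus $MF\le MQ_{\rm short}$. ∎

**Theorem 6.** *For every CDAG in $\mathcal G(n)$, any schedule with cache size $M$ and block size $B$ performs at least*
$$\max\Big\{\frac{(n-4M-1)^3}{3\sqrt{6M}}-2M,\ n\Big\}\frac1B$$
*I/O operations, even if it recomputes values.*

*Proof.* We have $Q\ge n$, which suffices if $n\le4M$. Otherwise combine Lemma 5 with Lemma 3 for $x=2M$, and use $\nu^3-\nu\ge(\nu-1)^3$. ∎

### 4.3 Range and tightness of the bounds

Lowering the threshold between short and long trees extends the range of cache sizes.

**Corollary 7.** *Fix $0<\varepsilon<\frac12$. If $M\le(\frac12-\varepsilon)n$, every schedule for a CDAG in $\mathcal G(n)$ performs $\Omega\big(\frac{n^3}{\sqrt MB}\big)$ I/O operations. The implied constant depends on $\varepsilon$.*

*Proof.* Repeat the proof of Lemma 5 with threshold $x=M+\lceil\varepsilon M\rceil$ in place of $2M$. A free stay of a long tree now contains at least $\varepsilon M$ reads of short vertices, so $\sigma_x\le Q/\varepsilon$. For large $n$, Lemma 3 applies with $\nu\ge\varepsilon n-2$, and its term $2M<n$ is negligible. ∎

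Matching upper bounds come from the algorithm of Cherng and Ladner [4], as discussed in [5, Section 4.3]. A linear restriction on $M$ is needed when recomputation is allowed, since $O(n/B)$ operations then suffice for $M\ge2n$ [5, Theorem 7]. We neither use nor reprove these upper bounds.

## 5 I/O analysis for the CYK algorithm

**CYK CDAG construction:** Take a string of length $n\ge2$ and a grammar in Chomsky normal form whose binary rules have $\Gamma\ge1$ distinct right-hand sides. For all $0\le i<j\le n$ and each variable $A$, the CDAG has a *variable tree* with root $v^A_{ij}$. These trees are disjoint.

If $j=i+1$, or if $A$ has no binary rule, this tree is a single source vertex and so counts as an input. Otherwise it joins the roots of disjoint *rule trees*, one for each rule $A\to YZ$, and contains them as subtrees. The rule tree has one leaf for each *split* $k$ with $i<k<j$, and the predecessors of that leaf are $v^Y_{ik}$ and $v^Z_{kj}$.

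This is the construction of [5, Section 5.2] with one vertex per variable, as in the proof of [5, Lemma 9]. We make no claim about packing several variables into one word.

**Theorem 8.** *For this CDAG, any schedule with cache size $M$ and block size $B$ performs at least*
$$\max\Big\{\frac{(n-4M-1)^3\,\Gamma}{12\sqrt{2M}}-2M,\ n\Big\}\frac1B$$
*I/O operations, even if it recomputes values.*

*Proof.* Each position of the string supplies an input operand to some leaf, so $Q\ge n$. We may therefore assume $\nu=n-4M\ge1$, and we take a minimal schedule.

The variable trees and the rule trees each form a family of disjoint trees in which only the root has successors outside its tree. So (1) and Lemma 2 hold for each family. Let $C_k$ be the union of the short variable trees with right endpoint $k$. Every non-input vertex of $C_k$ again has a predecessor in $C_k$, and every non-input tree has a leaf for each split. The proof of Lemma 5 therefore applies to each family. In total, the long trees have at most $2Q$ stays.

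Number these stays together, and begin a segment at the first step of stays $1,\ 4M+1,\ 8M+1,\dots$. There are at most $\frac{Q}{2M}+1$ segments. If $r$ long variable trees and $g$ long rule trees meet the cache in a segment, then $r+g\le2M+4M=6M$.

Choose one rule for each right-hand side, and count only the leaves of chosen rules whose two operands are long. As in Lemma 3, there are $\Gamma(\nu^3-\nu)/6$ of them. Among the $r$ variable trees of a segment, let $a_k$ end at $k$ and let $b_k$ start at $k$. A counted leaf with split $k$ is determined by its two operands, and also by its rule tree. Hence the number of counted leaves computed in the segment is at most
$$\sum_k\min\{a_kb_k,\,g\}\le\sqrt g\sum_k\frac{a_k+b_k}2=r\sqrt g\le4M\sqrt{2M}.$$
The last step is the AM–GM inequality for $r/2$, $r/2$ and $g$. It follows that
$$\frac{\Gamma(\nu^3-\nu)}6\le\Big(\frac Q{2M}+1\Big)4M\sqrt{2M},$$
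which gives the claim because $\nu^3-\nu\ge(\nu-1)^3$. ∎

## 6 Conclusion

The lower bounds of [5] follow from two independent estimates on stays. Evaluating all the leaves requires many stays, and the stays of long trees cannot outnumber the words moved. Only the second estimate has to account for recomputation. For schedules that recompute, our bounds do not determine the I/O complexity when $M$ lies between about $n/2$ and $2n$.

## References

1. A. Aggarwal and J. S. Vitter. The input/output complexity of sorting and related problems. *Communications of the ACM* 31(9), 1988.
2. G. Ballard, J. Demmel, O. Holtz and O. Schwartz. Minimizing communication in numerical linear algebra. *SIAM Journal on Matrix Analysis and Applications* 32(3), 2011. arXiv:0905.2485.
3. G. E. Blelloch and Y. Gu. Improved parallel cache-oblivious algorithms for dynamic programming and linear algebra. arXiv:1809.09330.
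4. C. Cherng and R. E. Ladner. Cache efficient simple dynamic programming. *International Conference on Analysis of Algorithms*, DMTCS Proceedings AD, 49–58, 2005.
5. L. De Stefani and V. Gupta. On the I/O complexity of the CYK algorithm and of a family of related DP algorithms. arXiv:2410.20337, 2024. Conference version in *WADS 2025*, LIPIcs 349, article 49. Statement numbers refer to the 2024 preprint.
6. J.-W. Hong and H. T. Kung. I/O complexity: the red-blue pebble game. *STOC*, 1981.
7. D. Irony, S. Toledo and A. Tiskin. Communication lower bounds for distributed-memory matrix multiplication. *Journal of Parallel and Distributed Computing* 64(9), 2004.
8. R. Pagh and F. Silvestri. The input/output complexity of triangle enumeration. *PODS*, 2014. arXiv:1312.0723.
9. I. Rivin. Counting cycles and finite dimensional $L^p$ norms. *Advances in Applied Mathematics* 29(4), 2002.
10. T. M. Smith, B. Lowery, J. Langou and R. A. van de Geijn. A tight I/O lower bound for matrix multiplication. arXiv:1702.02017.
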